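# A Short Proof of Asymptotic Optimality for Delta-Gamma Importance Sampling

Claude

*Autonomous unpublished manuscript*

This paper gives a short, elementary proof of a theorem of Glasserman, Heidelberger, and Shahabuddin. The theorem concerns a portfolio loss that is exactly quadratic in a fixed number of normal risk factors and has a positive largest eigenvalue. It states that exponential twisting estimates the probability of a large loss with an asymptotically optimal second moment. Our proof is a single chain of inequalities, which yields the decay rates of the probability and of the second moment together. It needs no Laplace principle, no formula for the moment generating function, no asymptotics of the twisting parameter, and no division into cases. The same method gives bounded relative error when the largest eigenvalue is negative, and it also covers a largest eigenvalue of zero.

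(*Value-At-Risk*; *Monte Carlo*; *Importance Sampling*; *Exponential Twisting*; *Quadratic Form*; *Rare Event*)

## 1. Introduction

The value-at-risk of a portfolio is a high quantile of its loss $L$, so computing it by simulation calls for accurate estimates of small probabilities $P\{L>x\}$. Glasserman, Heidelberger, and Shahabuddin (2000), hereafter GHS, estimate these by importance sampling (IS), exponentially twisting a quadratic ("delta-gamma") approximation to $L$. Their main result, Theorems 1 and 2 of that paper, assumes that the risk factors are normal, that the approximation is exact, and that its largest eigenvalue $\lambda_1$ is positive. The loss probability then decays at exponential rate $1/(2\lambda_1)$, and the second moment of the estimator decays at twice that rate. No unbiased estimator can have a better rate.

The original proof has two substantial parts. For the lower bound, a multidimensional integral is rescaled and truncated, its linear terms are absorbed into a perturbation of the domain, and Varadhan's lemma is applied (Dembo and Zeitouni 1998, Theorem 4.3.1). For the upper bound, the cumulant generating function is differentiated explicitly to find how fast the twisting parameter approaches a singularity. That speed depends on whether the linear term vanishes on the leading eigenspace, so two cases arise.

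We remove both parts. The twisting parameter minimizes an upper bound on the second moment, so inside that bound it may be replaced by a *constant*. The singularity then plays no role. For the lower bound, it is enough that one coordinate be large while the rest of the loss is at least its median.

These devices are classical, and our contribution is only to show that they suffice. The bound on the second moment and its minimizing parameter are in GHS, who also compare with a suboptimal parameter at the end of their proof for $\lambda_1<0$. Passing to the limit with the parameter fixed, and optimizing afterward, is the usual route to large deviations upper bounds (Dembo and Zeitouni 1998, §2.3). Retaining only the leading coordinate is familiar for positive definite forms; see, e.g., Fang et al. (2021). Conditioning on a median is borrowed from the standard symmetrization inequalities.

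Related work aims at more general or sharper results and uses more machinery. Sadowsky (1996) and Guyader and Touchette (2020) derive efficiency criteria from large deviations principles. Huang and Shahabuddin (2004) use the Laplace principle to analyze hazard rate twisting for functions of finitely many variables. Finer tail estimates for Gaussian quadratic forms appear in Christoph et al. (1995) and Jaschke et al. (2004), and we claim no novelty for any tail asymptotics below. Ben Issaid et al. (2020) study bounded relative error near the endpoint of a definite form, using a different normal sampling distribution. None of these results is used here.

Section 2 sets up the estimator and states the main theorem, followed by its counterparts for $\lambda_1\le 0$ and for partial twisting. Section 3 treats a parameter chosen for one threshold and used at another, and §4 concludes. The Appendix contains the proofs. The main theorem requires only §2.1 and the first proof in the Appendix.

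## 2. Importance Sampling for a Quadratic Loss

### 2.1. The Delta-Gamma Model and the Estimator

After a linear change of variables, a quadratic function of normal risk factors takes the form

$$L=a_0+Q,\qquad Q=\sum_{i=1}^m (b_iZ_i+\lambda_iZ_i^2),\qquad \lambda_1\ge\cdots\ge\lambda_m, \tag{1}$$

where the $Z_i$ are independent standard normals. Throughout, $m$ and the coefficients are fixed and $Q$ is not identically zero. We write $\phi$ for the standard normal density and $\phi_m$ for its $m$-dimensional version.

Put $\theta^*=1/(2\lambda_1)$ if $\lambda_1>0$, and $\theta^*=\infty$ otherwise. For $0\le\theta<\theta^*$, every $z_i^2$ has a negative coefficient in $\theta Q(z)-|z|^2/2$, so

$$\psi(\theta)=\log E[e^{\theta Q}]$$

is finite. Exponential twisting samples $Z$ from the measure $P_\theta$ that has density $e^{\theta Q-\psi(\theta)}$ with respect to $P$. The estimator

$$I(L>x)\,e^{\psi(\theta)-\theta Q} \tag{2}$$

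has mean $P\{L>x\}$ under $P_\theta$. Let $m_2(x,\theta)$ be its second moment under $P_\theta$.

Since $Q>x-a_0$ when $L>x$, the estimator lies between $0$ and the constant

$$M(x,\theta)=e^{\psi(\theta)-\theta(x-a_0)}=e^{-\theta x}E[e^{\theta L}].$$

Its root mean square is at least its mean and at most this constant:

$$P\{L>x\}\le\sqrt{m_2(x,\theta)}\le M(x,\theta). \tag{3}$$

GHS take the twisting parameter $\theta_x\in(0,\theta^*)$ to be the solution of

$$\psi'(\theta_x)=x-a_0. \tag{4}$$

(A unique solution exists whenever $x>E[L]$ and $P\{L>x\}>0$. For completeness, this is checked at the end of the Appendix.) Equation (4) says that $\theta_x$ is a stationary point of $\log M(x,\cdot)$. This function is convex, because $\psi''(\theta)=\mathrm{Var}_\theta[Q]$. Therefore

$$M(x,\theta_x)\le M(x,\theta)\qquad\text{for every }0\le\theta<\theta^*. \tag{5}$$

### 2.2. Large Loss Threshold

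The main theorem combines Theorems 1 and 2 of GHS. The $b_i$ are arbitrary, $\lambda_1$ may be repeated, and the other eigenvalues may be zero or negative of any magnitude.

**THEOREM 1.** *Let $L$ be given by* (1) *with $\lambda_1>0$, and let $\theta_x$ solve* (4). *Then*

$$\lim_{x\to\infty}\frac{\log P\{L>x\}}{x}=-\frac1{2\lambda_1}
\qquad\text{and}\qquad
\lim_{x\to\infty}\frac{\log m_2(x,\theta_x)}{x}=-\frac1{\lambda_1}.$$

The proof inserts a constant $\theta$ in (5). The simulation itself still uses $\theta_x$; the constant serves only for comparison. Other choices of $\theta$ in (5) handle the other signs of $\lambda_1$.

Suppose that $\lambda_1<0$. Completing squares gives

$$L=a_0+d-q(Z-c),\qquad q(u)=\sum_i|\lambda_i|u_i^2,\qquad c_i=-\frac{b_i}{2\lambda_i},\qquad d=q(c). \tag{6}$$

The loss is now bounded above, and the relevant thresholds are $x_\varepsilon=a_0+d-\varepsilon$ with $\varepsilon\downarrow0$. Let $v$ be the volume of the ellipsoid $\{q<1\}$, and set

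$$k=v\,\phi_m(c)>0,\qquad K_m=\Gamma(1+m/2)\,(2e/m)^{m/2}.$$

**THEOREM 2.** *Let $L$ be given by* (1) *with $\lambda_1<0$. Then*

$$\lim_{\varepsilon\downarrow0}\frac{P\{L>x_\varepsilon\}}{\varepsilon^{m/2}}=k
\qquad\text{and}\qquad
\limsup_{\varepsilon\downarrow0}\frac{m_2(x_\varepsilon,\theta_{x_\varepsilon})}{\varepsilon^{m}}\le K_m^2k^2.$$

This contains Theorem 3 of GHS, with explicit constants. (The hypothesis appears there as $\lambda_1>0$, a misprint, since both the discussion and the proof concern $\lambda_1<0$.) In particular, the relative error is bounded. The limiting bound $K_m^2$ on the ratio of second moment to squared mean does not depend on the coefficients, and $K_m^2\sim\pi m$ for large $m$ by Stirling's formula.

GHS leave aside the case $\lambda_1=0$. For that case, put $\sigma^2=\sum_{i:\lambda_i=0}b_i^2$. If $\sigma=0$, the coordinates with zero eigenvalue do not enter $L$, and Theorem 2 applies once they are deleted. Otherwise we have the following.

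**THEOREM 3.** *Let $L$ be given by* (1) *with $\lambda_1=0$ and $\sigma>0$. Then*

$$\lim_{x\to\infty}\frac{\log P\{L>x\}}{x^2}=-\frac1{2\sigma^2}
\qquad\text{and}\qquad
\lim_{x\to\infty}\frac{\log m_2(x,\theta_x)}{x^2}=-\frac1{\sigma^2}.$$

For $\lambda_1>0$, GHS also consider leaving coordinates with very negative eigenvalues untwisted. Fix $\bar\lambda\le0$ and let $T=\{i:\lambda_i\ge\bar\lambda\}$. Let $Q_T$ be the part of the sum in (1) indexed by $T$, and put $\psi_T(\theta)=\log E[e^{\theta Q_T}]$. Twisting $Q_T$ alone gives the unbiased estimator $I(L>x)e^{\psi_T(\theta)-\theta Q_T}$, whose second moment we denote by $m_2(x,\theta,T)$. Its parameter $\theta_x^T$ solves

$$\psi_T'(\theta_x^T)=x-a_0+\sum_{i\notin T}\frac{b_i^2}{4\lambda_i}. \tag{7}$$

Corollary 1 of GHS follows from Theorem 1 by a pointwise comparison.

**COROLLARY 1.** *Let $L$ be given by* (1) *with $\lambda_1>0$, and let $\bar\lambda\le0$. Then $x^{-1}\log m_2(x,\theta_x^T,T)\to-1/\lambda_1$ as $x\to\infty$.*

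## 3. From One Threshold to Many

A quantile is not known in advance, so one simulation must serve a range of thresholds. Theorem 5 of GHS shows that the optimal rate persists across such a range. It too follows without explicit formulas.

**THEOREM 4.** *Let $L$ be given by* (1) *with $\lambda_1>0$. If $y_x\to\infty$ and $x=O(y_x)$ as $x\to\infty$, then*

$$\lim_{x\to\infty}\frac{\log m_2(y_x,\theta_x)}{y_x}=-\frac1{\lambda_1}.$$

## 4. Summary

For an exactly quadratic loss in normal risk factors with $\lambda_1>0$, asymptotic optimality rests on two facts. The moment generating function is finite on $[0,1/(2\lambda_1))$, and a single coordinate already produces a tail with exponential rate $1/(2\lambda_1)$. The minimizing property of the twisting parameter connects the two, so the parameter never has to be located. The same comparison handles every other nonconstant quadratic loss in a fixed number of normal factors. We have not revisited the separate results of GHS on a growing number of factors, on stratification, or on the central limit theorem for quantile estimates.

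## Appendix A Proofs

**Proof of Theorem 1.** Replacing $Z_1$ by $-Z_1$ if necessary, assume $b_1\ge0$. Write $L=\lambda_1Z_1^2+b_1Z_1+R$, where $R$ is independent of $Z_1$. Let $r$ be a median of $R$, so that $P\{R\ge r\}\ge\frac12$. For $x>r$, put $t=\sqrt{(x-r)/\lambda_1}$.

The event $\{R\ge r,\ t<Z_1<t+1\}$ implies $L>x$ and has probability at least $\frac12\phi(t+1)$. Hence, by (3) and (5), for any fixed $\theta\in[0,\theta^*)$ and all large $x$,

$$\tfrac12\phi(t+1)\;\le\;P\{L>x\}\;\le\;\sqrt{m_2(x,\theta_x)}\;\le\;M(x,\theta_x)\;\le\;e^{-\theta x}E[e^{\theta L}]. \tag{A1}$$

Take logarithms, divide by $x$, and let $x\to\infty$. The left end tends to $-\theta^*$, since $(t+1)^2/(2x)\to1/(2\lambda_1)$. The right end tends to $-\theta$. As $\theta$ may be arbitrarily close to $\theta^*$, the three middle terms all tend to $-\theta^*=-1/(2\lambda_1)$. □

**Proof of Theorem 2.** In (6), the substitution $Z=c+\sqrt\varepsilon\,u$ turns $L-x_\varepsilon$ into $\varepsilon(1-q(u))$. Put $s=m/2$. Since $\phi_m$ is bounded and continuous, dominated convergence gives

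$$\frac{P\{L>x_\varepsilon\}}{\varepsilon^{m/2}}=\int_{\{q<1\}}\phi_m(c+\sqrt\varepsilon\,u)\,du\;\to\;v\,\phi_m(c)=k$$

and

$$\frac{M(x_\varepsilon,s/\varepsilon)}{\varepsilon^{m/2}}=\int e^{s(1-q(u))}\phi_m(c+\sqrt\varepsilon\,u)\,du\;\to\;\phi_m(c)\,e^s\int e^{-sq(u)}\,du. \tag{A2}$$

The set $\{q<w\}$ has volume $vw^s$, so the last integral equals

$$v\int_0^\infty e^{-sw}\,s\,w^{s-1}\,dw=v\,\Gamma(1+s)\,s^{-s}.$$

The limit in (A2) is therefore $K_mk$. Finally, (3) and (5) give $m_2(x_\varepsilon,\theta_{x_\varepsilon})\le M(x_\varepsilon,s/\varepsilon)^2$. □

**Proof of Theorem 3.** Write $L=\sigma N+R$, where $\sigma N=\sum_{i:\lambda_i=0}b_iZ_i$. Then $N$ is standard normal and independent of $R$. Also, $R$ is bounded above by a constant $h$, because all its nonconstant terms have $\lambda_i<0$. Thus $M(x,\theta)\le\exp\{\sigma^2\theta^2/2+\theta(h-x)\}$.

Let $r$ be a median of $R$ and put $t=(x-r)/\sigma$. The event $\{R\ge r,\ t<N<t+1\}$ implies $L>x$. Using (3), and (5) with $\theta=x/\sigma^2$, we obtain for large $x$

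$$\tfrac12\phi(t+1)\le P\{L>x\}\le\sqrt{m_2(x,\theta_x)}\le\exp\Big\{-\frac{x^2}{2\sigma^2}+\frac{hx}{\sigma^2}\Big\}.$$

The logarithm of each end is $-x^2/(2\sigma^2)+O(x)$. □

**Proof of Corollary 1.** If $i\notin T$, then $\lambda_i<0$, so $b_iZ_i+\lambda_iZ_i^2\le-b_i^2/(4\lambda_i)$. Hence

$$L\le L_T\equiv a_0-\sum_{i\notin T}\frac{b_i^2}{4\lambda_i}+Q_T.$$

The loss $L_T$ has the form (1) with the same $\lambda_1$, and (7) is Equation (4) for $L_T$. The partially twisted estimator for $L$ and the estimator (2) for $L_T$ therefore have the same sampling distribution and the same likelihood ratio. Since $I(L>x)\le I(L_T>x)$, the quantity $m_2(x,\theta_x^T,T)$ lies between $P\{L>x\}^2$ and the second moment for $L_T$. By Theorem 1, both bounds equal $\exp\{-x/\lambda_1+o(x)\}$. □

**Proof of Theorem 4.** Because $\psi'$ is finite and increasing on $[0,\theta^*)$, (4) forces $\theta_x\to\theta^*$. The proof of Theorem 1 showed that $\log M(x,\theta_x)=-\theta^*x+o(x)$. Since $x=O(y_x)$,

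$$\log M(y_x,\theta_x)=\log M(x,\theta_x)+\theta_x(x-y_x)=-\theta^*y_x+o(y_x).$$

By Theorem 1, $\log P\{L>y_x\}=-\theta^*y_x+o(y_x)$ as well. Now apply (3) with threshold $y_x$ and parameter $\theta_x$. □

**Existence of the Twisting Parameter.** The function $\psi$ is finite, and hence smooth, on an open interval containing $[0,\theta^*)$. Suppose that $x>E[L]$ and $P\{L>x\}>0$. The derivative of $M(x,\cdot)$ at $0$ is $E[L]-x<0$.

Moreover, Fatou's lemma gives $M(x,\theta)\to\infty$ as $\theta\uparrow\theta^*$. If $\theta^*=\infty$, this is because $P\{L>x\}>0$. If $\theta^*<\infty$, it is because $E[e^{\theta^*L}]$ contains the factor $(2\pi)^{-1/2}\int e^{\theta^*b_1z}\,dz=\infty$.

Thus $M(x,\cdot)$ has an interior minimum, at which (4) holds. The solution is unique because $\psi''(\theta)=\mathrm{Var}_\theta[Q]>0$. □
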